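# Two Rival Rings Suffice: Prior-Independent Extraction of Nearly All Welfare from Patient I.I.D. Bidders in Repeated Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer who estimates reserve prices from bids relies on the advertisers who will later pay them. Patient advertisers can depress the estimate by colluding. We study $M$ rounds of the Generalized Second Price auction among a fixed number of risk-neutral bidders with no discounting and no budgets. Their private values are i.i.d. across bidders and rounds, from an unknown distribution on $[0,1]$. The bidders form unknown rings. Members of a ring share information and money, while different rings may communicate freely but do not pay each other. All past bids are public.

We show that, if there are at least two rings, one committed policy earns the entire optimal welfare up to $O(M^{7/8}\ln^{1/8}M)$ in every $O(\sqrt{M\ln M})$-equilibrium, and that such equilibria exist. The policy uses one round of reports, house ads, and personal reserve prices, some of which exceed the highest value. The condition on rings is sharp: against a single ring of all bidders, no policy guarantees a constant fraction of the welfare.

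## 1 Introduction

Search engines sell ad slots to the same advertisers many times, mostly through the Generalized Second Price (GSP) auction. When values are independent and identically distributed (i.i.d.) from a known regular distribution, a reserve price makes a single such auction optimal (Myerson 1981; Edelman and Schwarz 2010). Rong, Qin, An, and Liu (2017) considered finitely many auctions with an unknown distribution. They sample bids, commit to an estimated reserve price, and optimize the length of the sampling period. Their bidders play a fixed one-shot equilibrium in each round, and they leave other strategic behavior to future work.

Forward-looking bidders threaten any procedure of this kind. If all of them divide their bids by ten, the data look exactly like those of a poorer market, and a defector can be punished in later rounds. Repetition supports collusion even without side payments (Aoyagi 2007). Moreover, one marketing agency often bids for several advertisers (Decarolis, Goldmanis, and Penta 2020).

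Amin, Rostamizadeh, and Syed (2013) proved that prices cannot be learned from a single patient buyer. Huang, Liu, and Wang (2018) learn reserve prices when bidders are impatient or appear rarely. Kanoria and Nazerzadeh (2021) handle patient bidders by computing each bidder's reserve from the bids of the others. This supports truthful bidding as an equilibrium, but collusive equilibria remain.

Revenue guarantees against collusion generally assume that the distribution is known. Che and Kim (2009) recover Myerson's revenue in a one-shot auction, in particular when no ring contains every bidder. Abdulkadiroğlu and Chung (2003) and Larionov (2023) extract the surplus of tacitly colluding bidders in repeated auctions, under rules that select the bidders' preferred equilibrium. Work that drops the prior has other targets. Chen and Micali (2012) obtain efficiency in the presence of rings, and Csóka (2025) guarantees each player a utility level whatever the others do. Braverman, Schneider, and Weinberg (2021) compete with the second-highest total value of a buyer.

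To our knowledge, no earlier policy guarantees even Myerson's revenue in all equilibria when both the distribution and the rings are unknown. We obtain the optimal welfare, which no policy can exceed. For two bidders, one slot and uniform values, this is $2/3$ per round, whereas the optimal reserve price earns $5/12$. Our results assume patient risk-neutral bidders with i.i.d. private values in $[0,1]$.

First, we construct inside GSP a *seat* whose worth is almost independent of what the other bidders do. They cannot use the auction to reward or punish its holder by more than a lower-order amount. Second, we price the seats by *directed claims*. Each bidder states the worth of a seat once for each rival, and a claim affects only that rival's fee. A ring may protect its members, but it has no reason to protect outsiders. With two or more rings, this extracts nearly all welfare in every equilibrium. Third, we give an explicit approximate equilibrium in which nobody knows the distribution, and we show that a single ring defeats every policy.

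Several ingredients are borrowed. Statistical tests that link repeated decisions come from Jackson and Sonnenschein (2007) and Escobar and Toikka (2013). Our audit charges bidders one at a time and expels those with large accounts, as in Csóka et al. (2024). The lower bound on a seat's worth is a position-auction version of the guarantee in Csóka (2025). Pricing from other buyers' reports appears in Segal (2003), a high reserve serves as an entry fee in Kanoria and Nazerzadeh (2014), and our test of a claim is the quadratic rule of Savage (1971). The new parts are the matching upper bound for every set of seat holders, the directed claims, and the resulting revenue theorem.

## 2 Preliminaries

This section defines the auction and the behavior allowed to the bidders.

### 2.1 GSP Mechanism

There are $N\ge2$ bidders, $K<N$ slots and $M\ge3$ rounds. The click-through rates are normalized so that $1=\theta_1\ge\dots\ge\theta_K>0$, and $\theta_k=0$ for $k>K$. At the start of each round, every bidder's value per click is drawn independently from a distribution $F$ on $[0,1]$. We do not assume regularity, and $F$ may have atoms.

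In each round the auctioneer announces a reserve price $r_i\in[0,\infty]$ for each bidder $i$. She may also enter *house ads* with sealed bids, which produce neither value nor revenue. For $K=1$, they amount to a secret reserve price. Bidders simultaneously submit bids $b_i\ge0$. The bids with $b_i\ge r_i$ are sorted together with the house bids, and ties are broken randomly.

A bidder in position $k$ receives $\theta_k$ expected clicks on his own ad. For each click he pays the larger of his reserve and the next bid in the list (zero if there is none). Thus a bid of zero never costs anything. All bids are published after the round.

A *policy* is a randomized rule that chooses reserves and house bids from the history. The auctioneer commits to it in advance.

### 2.2 Rings and Equilibria

The bidders are partitioned into *rings*, which may be singletons. A ring acts as one player. It observes its members' values and chooses their bids. Its utility $U_S$ is the expected sum of value minus payment over its members and over all rounds.

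In every round, after seeing their values and before bidding, rings may exchange arbitrary messages, directly or through a mediator who makes nonbinding recommendations. A ring learns about another ring's current values only through that ring's messages. No money passes between rings.

A strategy profile $\sigma$, together with any mediator, is an *$\varepsilon$-equilibrium* if no ring can raise $U_S$ by more than $\varepsilon$ by changing its messages and bids. Threats need not be credible, so a guarantee for all $\varepsilon$-equilibria covers every refinement.

We will use quantiles. Let $Q$ be the nondecreasing quantile function of $F$. Attach a private uniform number $\xi\in[0,1]$ to each value $v$, and put $u=F(v-)+\xi\,(F(v)-F(v-))$. Then $u$ is uniform and $v=Q(u)$ almost surely. A bidder can order his own quantiles without knowing $F$, by comparing the pairs $(v,\xi)$ lexicographically.

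A subscript $(k)$ denotes the $k$-th highest entry of a list. We write $Y_{k:n}$ for the $k$-th highest of $n$ independent uniform variables on $[0,1]$.

## 3 Problem Formulation

The optimal welfare of one round, and one bidder's share of it, are

$$W=E\sum_{k=1}^K\theta_kv_{(k)},\qquad w=W/N\le1 .$$

Every ring can secure utility zero. Hence the expected revenue $\mathrm{Rev}(\sigma)$ of an $\varepsilon$-equilibrium is at most $MW+N\varepsilon$. We seek a policy that makes $MW-\mathrm{Rev}(\sigma)$ small for all distributions, partitions and equilibria at once.

Let $\Delta=\lceil\sqrt{M\ln M}\rceil$. Our policy has two parameters, a number $\alpha\in(0,1]$ and an integer $1\le B\le\Delta$. Its finite reserves never exceed $B$. Put $\Gamma=\Delta+M/B$. Throughout, $O(\cdot)$ hides constants that depend only on $N$.

**Theorem 1.** *For every $F$ on $[0,1]$, every partition into at least two rings, and every $\varepsilon$-equilibrium $\sigma$ of Algorithm 1,*

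$$MW-\mathrm{Rev}(\sigma)\le O\!\left(\alpha M+\frac{\Gamma+\varepsilon}{\alpha^3}\right).$$

*In particular, with $B=\Delta$ and $\alpha=(\Delta/M)^{1/4}$, the loss is $O(M^{7/8}\ln^{1/8}M)$ whenever $\varepsilon=O(\Delta)$.*

Constant parameters also give a useful statement. With $\alpha=B^{-1/4}$, every $o(M)$-equilibrium loses $O(B^{-1/4})+o(1)$ per round.

The policy has $\tau=N\Delta$ sampling rounds, one claim round, and a deployment phase. Deployment consists of as many complete periods of $N+B$ rounds as fit, and nothing is sold in leftover rounds. Each period contains $B$ auction rounds. Their total number $T$ satisfies $M-T=O(\Gamma)$. We assume that at least one period fits, since otherwise all our bounds are trivial. Section 4 analyzes deployment, and Section 5 proves Theorem 1.

## 4 Seat Value Derivation

Deployment starts with a set of invited bidders and a per-round fee $f_i\in[0,1]$ for each. For an uninvited bidder we write $f_i=1$. Invited bidders are initially *seated*, and a lost seat is never restored.

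**Billing rounds.** Each period opens with one round for each bidder $i$. If $i$ is seated, his reserve is $Bf_i$. All other reserves are infinite and there are no house ads. He loses his seat unless he meets the reserve. Let $T_i\le T$ be $B$ times the number of billing rounds in which he meets it. These rounds cost him $f_iT_i$.

**Auction rounds.** Let $A$ be the seated set and $n=|A|$. Seated bidders have reserve zero and the others have infinite reserves. The auctioneer enters $N-n$ house ads with independent bids uniform on $[0,1/M]$. The *score* of a seated bidder is $z_i=\min\{Mb_i,1\}$.

**Audit.** A *stretch* is a maximal run of auction rounds with the same nonempty seated set. There are at most $N$ stretches. Consider a triple $(J,k,y)$, where $J$ is $A$ or $A$ minus one bidder, $1\le k\le|J|$, and $y\in\{0,1/M,\dots,1\}$. Each $j\in J$ has an account for this triple, set to zero when the stretch begins.

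Let $z^J_{(k)}$ be the $k$-th highest score in $J$. After an auction round, let $p_j$ be the probability that $z^J_{(k)}>y$ when the scores of all bidders with index above $j$ are replaced by independent uniform variables. Let $p_j^-$ be the same probability when $z_j$ is replaced too. We add $d_j=p_j-p_j^-$ to $j$'s account. A bidder loses his seat as soon as one of his accounts exceeds $6\Delta$.

The charges have two properties:

$$\sum_{j\in J}d_j=\mathbf 1\{z^J_{(k)}>y\}-\Pr[Y_{k:|J|}>y],\tag{1}$$

$$d_j=\lambda_j\big(\mathbf 1\{z_j>y\}-(1-y)\big).\tag{2}$$

Eq. (1) is a telescoping sum. In Eq. (2), $\lambda_j\in[0,1]$ is the probability that exactly $k-1$ other scores in $J$ exceed $y$ after the replacement. It is a function of the scores with index below $j$.

**Honest play.** In round $t$, bidder $i$ can divide his own earlier values into $m_t=\lfloor(t-1)/N\rfloor$ groups of size $N$. Let $\hat w_{it}$ be the average of $\frac1N\sum_k\theta_kv_{(k)}$ over these groups. It is an unbiased estimate of $w$. Put $\rho_t=\sqrt{3\ln M/m_t}$.

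A ring plays deployment *honestly* if it sends no messages and each seated member $i$ acts as follows.

- In his billing round, he bids $Bf_i$ if $f_i\le\hat w_{it}+\rho_t$, and zero otherwise.
- In an auction round, he bids $z/M$, where $z$ is the fraction of his earlier quantiles that lie below his current one.

The next theorem says that a seat is worth $w$ per round.

**Theorem 2** (Value of a seat)**.** *Let the invitations and fees depend arbitrarily on the history before deployment.*

*(a) Under any strategy profile, the bidders' total expected utility in deployment is at most $E\sum_i(w-f_i)T_i+O(\Gamma)$.*

*(b) If the ring of bidder $i$ plays honestly, his expected utility in deployment is at least $T\,E(w-f_i)^+-O(\Delta)$, whatever the other rings do.*

We prove it with two lemmas. The first describes what the audit enforces.

**Lemma 3.** *For every stretch, every audited pair $(J,k)$, and every continuous nondecreasing $g:[0,1]\to[0,1]$, the sum over the stretch of $g(z^J_{(k)})-Eg(Y_{k:|J|})$ is at most $N(6\Delta+2)$.*

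*Proof.* A charge is at most one, and the stretch ends when an account exceeds $6\Delta$. So every account finishes at or below $6\Delta+1$. By Eq. (1), for $y$ on the grid, the sum over the stretch of

$$\mathbf 1\{z^J_{(k)}>y\}-\Pr[Y_{k:|J|}>y]$$

is at most $N(6\Delta+1)$. Rounding any other $y$ down to the grid does not decrease the indicator, and it raises the probability by at most $N/M$. The sum is therefore at most $N(6\Delta+2)$ for every $y\in[0,1]$. Integrate this bound using $g(z)=g(0)+\int_0^1\mathbf 1\{z>y\}\,dg(y)$. □

Fix a bidder $i$. Let $e_t$ be the supremum distance between the uniform distribution function and the empirical distribution function of his first $t-1$ quantiles. His honest score in round $t$ is within $e_t$ of his quantile.

**Lemma 4.** *Suppose that the ring of $i$ plays honestly. With probability $1-O(M^{-3})$, the audit never removes $i$, and for all $t>\tau$,*

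$$e_t\le\sqrt{3\ln M/(t-1)},\qquad|\hat w_{it}-w|\le\rho_t .$$

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr[e_t>a]\le2e^{-2(t-1)a^2}$ (Massart 1990). By this and Hoeffding's inequality, each displayed bound fails with probability at most $2M^{-6}$. If none fails, then $\sum_te_t\le2\sqrt3\,\Delta$.

Fix $(J,k,y)$ with $i\in J$, and define $i$'s charge to be zero in rounds where this triple is not audited. In round $t$, condition on the whole past and on the current bids of all other bidders. The ring sends no messages, and $i$'s partners use only their own data. Hence $i$'s current quantile is still uniform. By Eq. (2), his charge has conditional mean at most $e_t$ and lies in an interval of length at most one.

By the Azuma–Hoeffding inequality, the centered charges over a fixed interval of rounds sum to more than $\sqrt3\,\Delta$ with probability at most $M^{-6}$. There are at most $M^2$ intervals and $O(M)$ triples. Outside all these events, no account of $i$ exceeds $3\sqrt3\,\Delta<6\Delta$. □

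*Proof of Theorem 2.* In an auction round with $n$ seated bidders, define

$$a_k(z)=E\,\theta_{k+H},\qquad H\sim\mathrm{Bin}(N-n,1-z).$$

This is the expected number of clicks for a bidder who has score $z$ and ranks $k$-th among the seated bidders. It is continuous and nondecreasing in $z$, and nonincreasing in $k$. If all scores were the true quantiles, each seated bidder would face $N-1$ independent uniform scores, counting the house ads. By symmetry his expected value would be $w$.

*(a)* Let $u_{(k)}$ and $z_{(k)}$ be the sorted quantiles and sorted scores of the seated bidders. House bids are independent of both, and $a_k(z_{(k)})$ is nonincreasing in $k$. By the rearrangement inequality, the expected welfare given the values and the bidders' bids is at most $\sum_kQ(u_{(k)})a_k(z_{(k)})$.

Put $c_k(z)=\int_0^zQ\,da_k$, a continuous nondecreasing function with values in $[0,1]$. Since $Q$ is nondecreasing, for all $u$ and $z$ we have

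$$Q(u)\big(a_k(z)-a_k(u)\big)\le c_k(z)-c_k(u).$$

The welfare is therefore at most

$$\sum_kQ(u_{(k)})a_k(u_{(k)})+\sum_k\big(c_k(z_{(k)})-c_k(u_{(k)})\big).$$

The seated set is determined before the values are drawn. Given the past, the first sum thus has mean $nw$, and $c_k(u_{(k)})$ has mean $Ec_k(Y_{k:n})$. This holds regardless of what the bidders tell each other.

Sum over rounds and apply Lemma 3 with $J=A$ to each stretch and each $k$. Bidder $i$ is seated in at most $T_i$ auction rounds, so their expected welfare is at most $wE\sum_iT_i+O(\Delta)$. Billing rounds add welfare at most $NM/B$. Payments are at least $\sum_if_iT_i$, which proves (a).

*(b)* Consider an auction round $t$ in which $i$ is seated. Put $J=A\setminus\{i\}$ and condition as in Lemma 4. If he lost all ties, a score $z$ would give him expected clicks

$$X(z)=a_1(z)-\sum_{k=1}^{n-1}\big(a_k(z)-a_{k+1}(z)\big)\mathbf 1\{z^J_{(k)}\ge z\}.$$

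The function $X$ is nondecreasing with values in $[0,1]$. Extend it by zero to negative arguments. His conditional expected value is at least

$$\int_0^1Q(u)X(u-e_t)\,du\ge\int_0^1Q(u)X(u)\,du-e_t .$$

Let $g_k(y)=\int_0^yQ(u)(a_k(u)-a_{k+1}(u))\,du$. Then $\int QX=\int Qa_1-\sum_kg_k(z^J_{(k)})$. This expression has mean $w$ when the scores in $J$ are independent and uniform. Consequently,

$$\int_0^1Q(u)X(u)\,du=w-\sum_{k=1}^{n-1}\big(g_k(z^J_{(k)})-Eg_k(Y_{k:n-1})\big).$$

By Lemma 3, the subtracted terms total at most $O(\Delta)$ over all rounds in which $i$ is seated. By Lemma 4, $E\sum_te_t=O(\Delta)$, and with probability $1-O(M^{-3})$ he is seated in exactly $T_i$ auction rounds. He pays at most $1/M$ in each of them. His expected utility is therefore at least $E(w-f_i)T_i-O(\Delta)$.

It remains to compare $(w-f_i)T_i$ with $T(w-f_i)^+$. Both vanish if $i$ is uninvited, so suppose that he is invited and the event of Lemma 4 holds. If $f_i\le w$, he pays every bill and $T_i=T$. If $f_i>w$, he pays in round $t$ only when $f_i-w\le2\rho_t$. His $p$-th bill comes after at least $pB$ rounds, so

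$$(f_i-w)T_i\le\sum_{p\le M/B}2B\cdot O\!\left(\sqrt{\frac{\ln M}{pB}}\right)=O(\Delta).$$

The complementary event contributes $O(M^{-2})$. □

Part (a) applies to every seated set, including proper subsets of the bidders. This is the role of the house ads. Without them, a bidder could profit by inflating a rival's fee until the rival leaves.

## 5 Algorithm and Revenue Guarantee

Theorem 2 reduces revenue maximization to finding the single number $w$. Algorithm 1 lets the bidders do the sampling and then asks them for it.

**Algorithm 1: Directed claims**

1. *Sampling.* Sell nothing for $\tau$ rounds, while the bidders observe their values.
2. *Claims.* In one further round without a sale, every bidder $i$ simultaneously submits a claim $h_{ij}\in[0,1]$ for each $j\ne i$.
3. *Invitations.* Choose one of two branches.
   - *Main branch*, with probability $1-\alpha$. Invite every bidder $j$ at the fee $f_j(h)=(\max_{i\ne j}h_{ij}-2\alpha)^+$.
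   - *Test branch*, with probability $\alpha$. Draw an ordered pair $(i,j)$ of distinct bidders uniformly. With probability $h_{ij}$, invite $i$ alone at the fee $h_{ij}/2$. Otherwise invite nobody.
4. *Deployment.* Run the procedure of Section 4.

A bidder's claims can be packed into the digits of one bid, so Algorithm 1 is a policy in the sense of Section 2.

When a claim $x$ is tested, its author's nominal gain per round is

$$x\,(w-x/2)^+=\tfrac12w^2-\ell(x),\qquad\ell(x)=\tfrac12\min\{|x-w|,w\}^2 .$$

Let $\beta=\alpha/(N(N-1))$. Given the claims $h$, the expectation of $(w-f_i)^+$ over Step 3 is

$$V_i(h)=(1-\alpha)\big(w-f_i(h)\big)^++\beta\sum_{j\ne i}\Big(\tfrac12w^2-\ell(h_{ij})\Big).\tag{3}$$

Fix any profile $\sigma$, and let $h$ be the random claims it produces. Write $\hat w_i$ for $i$'s estimate in the claim round. It averages $\Delta$ independent terms in $[0,1]$, so $E\ell(\hat w_i)\le1/\Delta$.

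The *correction* of ring $S$ is the following deviation. The ring follows $\sigma$, including all messages, until it has computed the claims prescribed for it. Each $i\in S$ then submits

$$h^S_{ij}=\begin{cases}\hat w_i,&j\notin S,\\ \min\{h_{ij},\hat w_i\},&j\in S.\end{cases}$$

Afterwards the ring plays honestly. Claims are simultaneous, so the other rings' claims are unchanged: $h^S_{ij}=h_{ij}$ for $i\notin S$. Let $G$ be the sum over rings of the gain from making this correction unilaterally. In an $\varepsilon$-equilibrium, $G\le N\varepsilon$.

Call a pair $(i,j)$ *bad* if $\ell(h_{ij})\ge\alpha^2/2$ and, in addition, either $i$ and $j$ belong to different rings or $h_{ij}>w$. Thus a low claim about a partner is never bad. Let $q$ be the probability under $\sigma$ that some pair is bad. Finally, define

$$Z=\sum_i\Big(T(w-f_i)^+-(w-f_i)T_i\Big),$$

where every summand is nonnegative.

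**Lemma 5.** *Every profile satisfies $EZ+\tfrac12\beta\alpha^2Tq\le G+O(\Gamma)$.*

*Proof.* Nothing is sold before deployment. Theorem 2(a) gives

$$\sum_SU_S(\sigma)\le T\,E\sum_iV_i(h)-EZ+O(\Gamma).\tag{4}$$

By Theorem 2(b), the correction gives ring $S$ at least

$$T\,E\sum_{i\in S}V_i(h^S)-O(\Delta),\tag{5}$$

however the other rings react once they see it.

We compare $V_i(h^S)$ with $V_i(h)$ for $i\in S$. No claim directed at $i$ increases, so $f_i(h^S)\le f_i(h)$. The first term of Eq. (3) therefore does not fall. For the second term, we show that

$$\ell(h_{ij})-\ell(h^S_{ij})\ge\tfrac12\alpha^2\,\mathbf 1\{(i,j)\text{ is bad}\}-\ell(\hat w_i).\tag{6}$$

This is immediate if $h^S_{ij}=\hat w_i$. Otherwise $j\in S$ and $h_{ij}<\hat w_i$, and the left side is zero. If the pair is not bad, the right side is nonpositive. If it is bad, then $w<h_{ij}<\hat w_i$. Hence $\ell(\hat w_i)\ge\ell(h_{ij})\ge\alpha^2/2$, and the right side is again nonpositive.

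Sum Eq. (5) over rings, subtract Eq. (4), and apply Eq. (6). We obtain

$$G\ge EZ+\tfrac12\beta\alpha^2Tq-\alpha T/\Delta-O(\Gamma).$$

The lemma follows because $T/\Delta\le\Delta$. □

*Proof of Theorem 1.* If $w<\alpha$, the loss is at most $MW\le N\alpha M$. Assume that $w\ge\alpha$.

Consider the event that the main branch is chosen and no pair is bad. It has probability at least $1-\alpha-q$. On this event, every claim is at most $w+\alpha$, and every claim across rings is at least $w-\alpha$. There are at least two rings, so every bidder is the target of a claim from outside his ring. Therefore

$$w-3\alpha\le f_i\le w-\alpha\qquad\text{for all }i.$$

The upper bound gives $Z\ge\alpha\sum_i(T-T_i)$. The lower bound, together with $f_i\le1$, shows that the revenue on this event is at least

$$\sum_if_iT_i\ge NT(w-3\alpha)-Z/\alpha .$$

Revenue is nonnegative on the complementary event, and $w\le1$. Thus

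$$\mathrm{Rev}(\sigma)\ge TW-NT(4\alpha+q)-EZ/\alpha .$$

By Lemma 5, $NTq+EZ/\alpha\le2N^3(G+O(\Gamma))/\alpha^3$. Since $M-T=O(\Gamma)$,

$$MW-\mathrm{Rev}(\sigma)\le4N\alpha M+\frac{2N^3}{\alpha^3}\big(G+O(\Gamma)\big).\tag{7}$$

Substituting $G\le N\varepsilon$ completes the proof. □

Eq. (7) also holds when $w<\alpha$, because Lemma 5 makes its last term nonnegative. It is linear in $G$, and the correction needs no knowledge of $F$. We may therefore average it over $F$. Theorem 1 then holds in expectation when $F$ is drawn from any common prior and the rings receive arbitrary private signals about it.

## 6 Equilibrium Existence and the Single-Ring Case

We first show that Theorem 1 is not vacuous. Let $\rho=\sqrt{3\ln M/\Delta}$. Under the *plain strategy*, a ring sends no messages and plays deployment honestly. Each member $i$ claims $\hat w_i$ about outsiders and $(\hat w_i-2\rho)^+$ about partners.

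**Theorem 6** (Existence)**.** *For every $F$ on $[0,1]$ and every partition into at least two rings, the plain strategies form an $O(\Gamma)$-equilibrium of Algorithm 1.*

*Proof.* Let all rings except $S$ play the plain strategy. For $i\in S$, put $f_i^\circ=(\max_{j\notin S}\hat w_j-2\alpha)^+$, which $S$ cannot influence. Define

$$\overline U=T\sum_{i\in S}\Big((1-\alpha)E(w-f_i^\circ)^++\tfrac12\beta(N-1)w^2\Big).$$

For any strategy of $S$, bound the total utility by Theorem 2(a) and subtract the outsiders' guarantees from Theorem 2(b). This gives $U_S\le T\,E\sum_{i\in S}V_i(h)+O(\Gamma)$. Since $f_i(h)\ge f_i^\circ$ and $\ell\ge0$, we conclude that $U_S\le\overline U+O(\Gamma)$.

Now let $S$ play the plain strategy. With probability $1-O(M^{-3})$, all estimates are within $\rho$ of $w$. Claims about partners are then at most the outsiders' claims, so $f_i(h)=f_i^\circ$ for $i\in S$. Every claim is also within $3\rho$ of $w$. Theorem 2(b) gives $U_S\ge\overline U-O(M\rho^2+\Delta)$, and $M\rho^2\le3\Delta$. □

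Next we show that two rings are necessary. The argument is the standard one for a single patient buyer (cf. Amin, Rostamizadeh, and Syed 2013).

**Theorem 7** (One ring)**.** *Suppose that one ring contains all bidders. For every policy, every $\varepsilon>0$ and every integer $m\ge1$, there is a point mass $F$ for which every $\varepsilon$-equilibrium satisfies*

$$\frac{\mathrm{Rev}(\sigma)}{MW}\le\frac{2+2^{m+2}\varepsilon/M}{m}.$$

*Proof.* Let $\Theta=\sum_k\theta_k\ge1$. For the point mass at $v$, we have $W=v\Theta$. A strategy yields expected clicks $X\le M\Theta$ and an expected payment $P$, and the set of attainable pairs $(X,P)$ does not depend on $v$. Let $U(v)=\sup(vX-P)$, so that $0\le U(v)\le vM\Theta$.

Any $\varepsilon$-optimal pair for $v$ satisfies

$$U(2v)\ge2(vX-P)+P\ge2U(v)-2\varepsilon+P .$$

Let $P(v)$ be the supremum of $P$ over these pairs. Then

$$\frac{P(v)}v\le2\left(\frac{U(2v)}{2v}-\frac{U(v)}v\right)+\frac{2\varepsilon}v .$$

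Summing over $v=2^{-1},\dots,2^{-m}$ gives $\sum_vP(v)/v\le2M\Theta+2^{m+2}\varepsilon$. The smallest summand proves the claim. □

For a point mass, the optimal reserve price earns $W$. So when $\varepsilon=o(M)$, a single ring also rules out any constant fraction of the optimal-reserve revenue.

## 7 Conclusion and Discussion

For patient bidders with i.i.d. private values in $[0,1]$, we determined the limiting fraction of welfare that an uninformed auctioneer can guarantee in repeated GSP, using personal reserves and house ads. It is zero if all bidders pool their money. It is one if they form two or more rings, even when the rings communicate and monitor each other's bids.

The tolerance $\varepsilon$ absorbs small departures from the model. If each ring's transfers with other rings total at most $\kappa M$ on every path of play, they change the gain from a deviation by at most $2\kappa M$. If each bidder has his own distribution within Wasserstein distance $\kappa$ of $F$, coupling the values changes that gain by at most $2N\kappa M$ and the benchmark by at most $N\kappa M$. In both cases Theorem 1 holds with $\varepsilon+O(\kappa M)$ in place of $\varepsilon$.

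The result has limits. Billing rounds ask for bids above the current value, so the policy is unsuitable for myopic bidders. We proved that approximate equilibria exist, but not that exact ones do. We also do not know whether the exponent $7/8$ is optimal, whether house ads can be avoided when $K>1$, or whether the theorem extends to bidders with very different distributions.
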